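\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,noline]{algorithm2e}
\usepackage[round,authoryear]{natbib}

\newcommand{\XX}{\boldsymbol{\xi}}
\newcommand{\zz}{\boldsymbol{z}}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\Pphi}{\boldsymbol{\Phi}}
\newcommand{\pphi}{\boldsymbol{\phi}}
\newcommand{\ppsi}{\boldsymbol{\psi}}
\newcommand{\Sph}{\mathbb S}
\newcommand{\RR}{\mathcal R}
\newcommand{\fgen}{f_{\mathsf{gen}}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\err}{\operatorname{err}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\title[The Minimax Exponent for Learning Stress Laws]{The Minimax Exponent for Learning Stress Laws with Radially Holomorphic Weibull-Type Tails}
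\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how accurately $n$ observations determine the law of a random vector conditioned on a stress event of probability $p=n^{-\kappa}$. We consider Weibull-type densities on a convex cone in $\mathbb R^d$, $d\ge2$. In the tail, the log-density is assumed to be $\beta$-H\"older in the angle and to extend holomorphically in the radius to a sector, with polynomial growth. For every $\kappa>0$ and every asymptotically homogeneous loss, we prove that the local minimax error in total variation is $n^{-E(\kappa)+o(1)}$, where $E(\kappa)>0$ is an explicit integral. One estimator attains this rate for all tail events at once, given the sector and crude bounds on the other parameters. Beyond a critical value of $\kappa$, the exponent depends on neither $d$ nor $\beta$. For Lipschitz homogeneous losses, the probability of the event has this dimension-free minimax exponent at every $\kappa\ge1$. Uniformly consistent learning ends when $\log(1/p)$ is of order $(\log n)^{1+\lambda}/(\log\log n)^{\lambda}$, where $\lambda$ is determined by the sector and the Weibull index.
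\end{abstract}

\maketitle

\section{INTRODUCTION}

A stress law is the distribution of a vector of risk factors $\XX$ given that a loss $L(\XX)$ exceeds a high level. It describes how a system fails, and it is the input to stress tests and conditional risk measures. The levels of interest often have probability $n^{-\kappa}$ with $\kappa>1$, so a sample of size $n$ typically contains no draw from the law to be learned.

\citet{GD1} propose the SS-GEN sampler for this task. It learns an angular law at an intermediate threshold and extends it along rays by an explicit radial law. For regularly varying tails, \citet{GD2} obtain data-driven rates in total variation. Much less is known for Weibull-type tails. The analysis in \citet{GD1} takes the angular law and the directional decay rate as known, and leaves the data-driven case open. Its guarantee is also logarithmic. At probability $n^{-\kappa}$ it allows the density to be wrong by a factor $n^{o(1)}$, which is compatible with a total variation error tending to one.

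This leads to our question: \emph{at what rate, and how far beyond the sample, can a Weibull-type stress law be learned?} Some rigidity along rays is needed, since otherwise the density can be changed where there are no data. We assume that the log-density is holomorphic in the radius on a sector. This is a nonparametric condition. It holds for Gaussian, power-exponential and exponentially decaying generalized hyperbolic laws, and it does not require an asymptotic expansion. Our contributions in this model are as follows.

\noindent\textbf{i) The exact minimax exponent:} Let $\gamma$ be the Weibull index, $\theta$ the half-angle of the sector and $\beta$ the angular smoothness. Put
\begin{equation}\label{eq:constants}
\lambda=\frac{2\gamma\theta}{\pi},\qquad \sigma=\frac{\beta}{2\beta+d-1},\qquad q=\int_0^1\sin^\lambda(\pi s)\,ds\in(0,1).
\end{equation}
For every asymptotically homogeneous loss, the local minimax total variation error at probability $n^{-\kappa}$ is $n^{-E_\sigma(\kappa)+o(1)}$, where
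\begin{equation}\label{eq:E}
E_\sigma(\kappa)=\int_0^{\sigma}\Bigl(1-\frac{\kappa}{q}\sin^\lambda(\pi s)\Bigr)_+ds .
\end{equation}
This exponent is positive for every $\kappa$. The dimension and the smoothness enter only through the upper limit of the integral. They therefore drop out once $\kappa\ge\kappa_c:=q/\sin^\lambda(\pi\sigma)$, and the exponent becomes $E_{1/2}(\kappa)$.

\noindent\textbf{ii) One estimator for all stress events:} We split the log-density into layers of increasing angular resolution and continue each layer along rays separately. The resulting density attains \eqref{eq:E} simultaneously for all Borel tail events of probability at least $n^{-\kappa}$. It uses the sector and one large tuning integer. It does not use the loss, the level, the decay rate, or the values of $\gamma$ and $\beta$.

\noindent\textbf{iii) Probabilities and the extrapolation horizon:} For Lipschitz homogeneous losses and $\kappa>q$, the probability of the event has local minimax relative error $n^{-E_{1/2}(\kappa)+o(1)}$ in every dimension. We also locate, up to a constant factor in $\log(1/p)$, the probability $p$ at which uniformly consistent learning becomes impossible. It is smaller than every power of $1/n$.

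\noindent\textbf{Literature review and positioning:} Three strands of work are close to ours. The first extrapolates light tails on the large-deviations scale. \citet{dV} estimates probabilities of order $n^{-\kappa}$ consistently in the ratio of logarithms. \citet{Deo}, building on \citet{DM}, generates scenarios that concentrate near the most likely stress configurations. \citet{WC} fit a truncated Gamma radial model of the kind used by SS-GEN. The large-deviations results need weaker assumptions than ours, but they do not control relative error or total variation.

The second strand is stable analytic continuation. Norm-constrained fitting goes back at least to \citet{Mi}. \citet{DT} obtain near-optimal extrapolation bounds under deterministic noise. \citet{BDM} treat entire functions observed through a rapidly decaying window, using weighted potential theory. Their work is the closest precedent for our one-dimensional step, in which the tail density acts as the window.

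The third strand extrapolates densities from samples. \citet{DKTZ} recover a sufficiently smooth log-density on a cube from observations truncated to a subset. In our problem the target recedes as $n$ grows, the noise increases towards the target, and the angular dependence has only finite smoothness. To our knowledge, the exponent \eqref{eq:E}, its transition at $\kappa_c$ and the layered estimator are new. Table~\ref{tab:lit} compares the guarantees.

\begin{table}[ht]
\centering\small
\caption{Guarantees beyond the range of the data.}\label{tab:lit}
\begin{tabular}{lll}
\toprule
\textbf{Paper}&\textbf{Tail model}&\textbf{Guarantee}\\
\midrule
This paper&Weibull-type, radially holomorphic&total variation, minimax exponent\\
\citet{GD1}&Weibull-type, known components&ratio of logarithms\\
\citet{GD2}&regularly varying&total variation, polynomial rate\\
\citet{Deo}&large deviations&concentration of scenarios\\
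\citet{dV}&large deviations&ratio of logarithms\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Outline:} Section~\ref{sec:model} gives the model. Section~\ref{sec:upper} constructs the estimator, and Section~\ref{sec:lower} shows that its exponent is optimal. Section~\ref{sec:num} evaluates the exponent in an example. All proofs are in Appendix~\ref{sec:proofs}.

\section{Problem Description and Assumptions}\label{sec:model}

Let $d\ge2$, and let $\mathcal E\subset\mathbb R^d$ be a closed convex cone with nonempty interior, such as $\mathbb R^d$ or $\mathbb R^d_+$. We observe independent copies $\XX_1,\dots,\XX_n$ of a vector $\XX$ with law $P=P_f$ and density $f$ on $\mathcal E$. Write $R_i=\|\XX_i\|$ and $\Pphi_i=\XX_i/R_i$. The set of directions $\Sph=\{\pphi\in\mathcal E:\|\pphi\|=1\}$ carries surface measure. Throughout,
\[
N=\log n,\qquad V(r,\pphi)=-\log f(r\pphi).
\]

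For $g:\Sph\to\mathbb C$, let $\|g\|_\beta$ be the H\"older norm of $\xx\mapsto g(\xx/\|\xx\|)$ on $\mathcal E\cap\{1/2\le\|\xx\|\le2\}$. This norm bounds the derivatives up to order $\lceil\beta\rceil-1$, and the H\"older constants of exponent $\beta-\lceil\beta\rceil+1$ of the highest ones. Put $\beta_1=\min(\beta,1)$.

Fix $\gamma,\beta>0$, $m\ge\gamma$, $r_0\ge1$, $\theta\in(0,\pi/2]$, $M>1$, and a bounded function $\omega\ge0$ with $\omega(r)\to0$ as $r\to\infty$.

\begin{assumption}[\textbf{Weibull-type tail}]\label{as:W}
There is a function $\Lambda^\star:\Sph\to[1/M,M]$ such that
\[
|V(r,\pphi)-r^\gamma\Lambda^\star(\pphi)|\le M+\omega(r)r^\gamma\qquad\text{for all }r>r_0,\ \pphi\in\Sph .
\]
\end{assumption}

\begin{assumption}[\textbf{Radial holomorphy}]\label{as:H}
For each $\pphi\in\Sph$, the function $V(\cdot,\pphi)$ extends holomorphically to $\Sigma=\{z\ne r_0:|\arg(z-r_0)|<\theta\}$, and $\|V(z,\cdot)\|_\beta\le M|z|^m$ for all $z\in\Sigma$.
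\end{assumption}

Let $\mathcal F_M$ be the class of densities that satisfy both assumptions. Nothing is assumed on $\{\|\zz\|\le r_0\}$. The function $\Lambda^\star$ is a uniform limit of continuous functions, so it is continuous. We extend it by $\Lambda^\star(r\pphi)=r^\gamma\Lambda^\star(\pphi)$.

Assumption~\ref{as:W} is the Weibull-type condition of \citet{GD1}, made uniform over the class. Assumption~\ref{as:H} is the additional structure. It holds with $\theta=\pi/2$ and every $\beta$ when $\log f$ is a polynomial, as for any Gaussian law. More generally, suppose that $\log f$ extends holomorphically, with polynomial growth, to a set $\{\xx+i\xx':\|\xx\|>r_1,\ \|\xx'\|<c\|\xx\|\}$. Cauchy's estimates then give Assumption~\ref{as:H} for every $\beta$, provided that $\theta<\arctan c$ and that $r_0,m,M$ are large. This covers power-exponential and Kotz laws with arbitrary location and scatter, and generalized hyperbolic laws with exponentially decaying tails.

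We use the following standard condition on the loss.

\begin{assumption}[\textbf{Asymptotically homogeneous loss}]\label{as:L}
The function $L:\mathcal E\to\mathbb R$ is measurable, and $u^{-1}L(u\zz_u)\to L^\star(\zz)\in\mathbb R$ whenever $u\to\infty$ and $\zz_u\to\zz$. The limit $L^\star$ is positive somewhere.
\end{assumption}

The stress event is $\RR_u=\{\zz:L(\zz)>u\}$, and the stress law is $P(\cdot\mid\RR_u)$. The next fact is known \citep{DM,GD1}. We include its short proof.

\begin{lemma}\label{lem:ldp}
Let $f\in\mathcal F_M$, let Assumption~\ref{as:L} hold, and put $I=\min\{\Lambda^\star(\zz):L^\star(\zz)\ge1\}$. Then $0<I<\infty$, and $\inf_{\RR_u}\Lambda^\star\sim-\log P(\RR_u)\sim Iu^\gamma$ as $u\to\infty$.
\end{lemma}

We measure the error of an estimated tail density $\fgen$ on an event $\RR$ by
\[
\err(\RR)=\frac1{P(\RR)}\int_\RR|\fgen-f| .
\]
This bounds the relative error of $\int_\RR\fgen$ as an estimate of $P(\RR)$. It also bounds the total variation distance $\TV$ between $P(\cdot\mid\RR)$ and the normalized restriction of $\fgen$ to $\RR$.

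A radial model that keeps only the leading term of $V$ cannot control this error. For example, let $\XX$ be Gaussian with mean $\boldsymbol\mu\ne\boldsymbol0$ and identity covariance. The ratio of $f$ to the idealized SS-GEN density with threshold $t$ is then $\exp\{(r-t)\boldsymbol\mu^\top\pphi+o(1)\}$ for $r>t\to\infty$.

\section{Learning Weibull-Type Stress Laws}\label{sec:upper}

\noindent\textbf{Continuation along one ray:} With the constants in \eqref{eq:constants}, define
\[
y(s)=\frac{\sin^\lambda(\pi s)}{q},\qquad \Psi(b,x)=\int_0^{1/2}\bigl(b-x\,y(s)\bigr)_+ds\qquad(b\in\mathbb R,\ x\ge0).
\]
Thus $E_{1/2}(\kappa)=\Psi(1,\kappa)$.

\begin{lemma}\label{lem:exp}
\begin{enumerate}
\item[(i)] The function $\Psi$ is positively homogeneous of degree one, nonincreasing in $x$, and $\frac12$-Lipschitz in each argument. Also $\Psi(b,x)\ge(b-x)/2$, with equality if $x\le qb$.
\item[(ii)] For $b\le1$ and $\kappa\ge0$,
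\[
\sigma(1-b)+\Psi(b,\kappa)\ge E_\sigma(\kappa).
\]
Equality holds at $b^*=\min\{1,\kappa y(\sigma)\}$, and $0<qb^*<\kappa$ if $\kappa>0$.
\item[(iii)] The function $E_\sigma$ is positive, nonincreasing and $\frac12$-Lipschitz. There is $c>0$ with $E_\sigma(\kappa)\ge c\kappa^{-1/\lambda}$ for $\kappa\ge1$. Finally, $E_\sigma(\kappa)=E_{1/2}(\kappa)$ if and only if $\kappa\ge\kappa_c$.
\end{enumerate}
\end{lemma}

Where the density is $e^{-x}$, a sample of effective size $e^b$ has relative noise $e^{-(b-x)/2}$. The next result shows that holomorphy improves this to $e^{-\Psi(b,x)}$, and no further. Let $\mathbb H=\{w\in\mathbb C:\operatorname{Re}w>0\}$.

\begin{proposition}\label{prop:cont}
\begin{enumerate}
\item[(i)] Let $b\in\mathbb R$ and $c>0$. Let $g$ be holomorphic on $\mathbb H$ with $|g|\le1$. Suppose that $|g(w)|\le e^{-(b-cw^\lambda)/2}$ for all real $w>0$ with $cw^\lambda\le qb$. Then $|g(w)|\le e^{-\Psi(b,cw^\lambda)}$ for all $w>0$.
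\item[(ii)] Fix $b\in(0,1]$. There are holomorphic functions $B_n$ on $\mathbb H$, with $|B_n|\le1$ and real on $(0,\infty)$, such that
\[
|B_n(w)|\le n^{-\Psi(b,w^\lambda)+o(1)}\qquad\text{uniformly in }w>0 .
\]
On $\{w>0:w^\lambda>qb\}$ they are positive, and $B_n(w)=n^{-\Psi(b,w^\lambda)+o(1)}$ locally uniformly.
\end{enumerate}
\end{proposition}

Part (i) is a weighted two-constants theorem, and $q$ plays the role of the Mhaskar--Rakhmanov--Saff number \citep{ST}. Our proof superposes unweighted solutions, in the manner of \citet{BR}.

Suppose that we first estimated $V$ at the usual pointwise rate $(nf)^{-\sigma}$ and then applied part (i). We would obtain the exponent $2\sigma E_{1/2}(\kappa)$, which is smaller than \eqref{eq:E} and always depends on $d$. The loss arises because coarse angular features are known much more precisely than fine ones. We therefore continue each angular resolution separately.

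\noindent\textbf{Angular layers:} Fix an integer $a>\max\{\beta,\ m/\beta_1,\ 2+2/\gamma\}$, and set
\[
t=r_0+2,\quad T=N^a,\quad \delta=T^{-a},\quad k=\lceil N\rceil,\quad J=\lceil\log_2n\rceil,\quad h_j=2^{-j}\delta\quad(0\le j\le J).
\]
Partition $\Sph$ into the Voronoi cells of a maximal $h_0$-separated set. Let $K_0(\pphi,\cdot)$ be the uniform density on the cell that contains $\pphi$.

Next choose a bounded function $K$, supported in $\mathcal E\cap\{\|\xx\|\le1\}$, such that $\int Kp=p(\boldsymbol0)$ for every polynomial $p$ of degree at most $a$. The $L^2$ representer of evaluation at $\boldsymbol0$ among these polynomials is one choice. For $j\ge1$, define $K_j$ by
\[
\int_\Sph K_j(\pphi,\ppsi)g(\ppsi)\,d\ppsi=\int K(\xx)\,g\Bigl(\frac{\pphi+h_j\xx}{\|\pphi+h_j\xx\|}\Bigr)d\xx .
\]
The right side is defined because $\mathcal E$ is a convex cone. Put
\[
F_j(z,\pphi)=\int_\Sph K_j(\pphi,\ppsi)\,e^{-V(z,\ppsi)}\,d\ppsi .
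\]

\begin{lemma}\label{lem:layers}
There is a constant $C$ such that the following holds for all large $n$, all $f\in\mathcal F_M$, all $\pphi\in\Sph$ and all $0\le j\le J$. On $\Sigma\cap\{|z|<2T\}$, the function $V_j(\cdot,\pphi)=-\log F_j(\cdot,\pphi)$ has a holomorphic branch that is real on the real axis, and $|V_j-V|\le N^Ch_j^\beta$. On the same set, the layers
\[
\Delta_0=V_0,\qquad \Delta_j=V_j-V_{j-1}\quad(j\ge1)
\]
satisfy $|\Delta_j|\le N^Ch_j^\beta$.
\end{lemma}

We smooth before taking logarithms. Each layer is then a function of at most two \emph{linear} functionals of $f$, so it can be estimated without angular bias, however small $\beta$ is.

\noindent\textbf{The estimator:} Let $P_l$ be the Legendre polynomials, and put $\Pi=\mathbf 1_{[-1,1]}\sum_{l=0}^k(l+\frac12)P_l(0)P_l$. Then $|\Pi|\le(k+1)^2$, and $\int\Pi p=p(0)$ for polynomials $p$ of degree at most $k$. Define $\widehat F_{-1}=1$ and
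\begin{align*}
\widehat F_j(r,\pphi)&=\frac1{n\delta}\sum_{i=1}^n\Pi\Bigl(\frac{R_i-r}{\delta}\Bigr)K_j(\pphi,\Pphi_i)\,R_i^{1-d},\\
n_j(r,\pphi)&=\#\{i:|R_i-r|\le\delta,\ \|\Pphi_i-\pphi\|\le2h_j\}.
\end{align*}
We evaluate these on the radial grid $\mathcal G=(t+\delta^2\mathbb Z)\cap[t,\sqrt T+1]$ and on a maximal $1/n$-separated set $\mathcal A\subset\Sph$.

Continuation takes place in a Hardy space. Put
\[
\zeta(z)=\frac{z-r_0}{1-(z-r_0)/T},\qquad D=\{z:|\arg\zeta(z)|<\theta\},\qquad w(z)=\zeta(z)^{\pi/(2\theta)} .
\]
Since $1/(z-r_0)=1/\zeta+1/T$, we have $D\subset\Sigma\cap\{|z-r_0|\le T\}$. The map $w$ sends $D$ conformally onto $\mathbb H$. Let $\mathcal H$ be the pullback of the Hardy space $H^2$ of the unit disc under $(w-1)/(w+1)$. Then $\|g\|_{\mathcal H}\le\sup_D|g|$, and at real points the reproducing kernel is
\[
S(r,r')=\frac{(1+w(r))(1+w(r'))}{2\,(w(r)+w(r'))}.
\]

\begin{algorithm}[ht]
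\caption{Layered continuation of the tail density}\label{alg}
\KwIn{Data $\XX_1,\dots,\XX_n$, sector parameters $r_0,\theta$, integer $a$}
\noindent\textbf{I) Training Step:} For each $\pphi\in\mathcal A$ and $0\le j\le J$:
\begin{enumerate}
\item[(i)] Call $r\in\mathcal G$ \emph{active} if $n_j\ge N^6$ and $\widehat F_j,\widehat F_{j-1}>0$ at $(r,\pphi)$.
\item[(ii)] Let $\widehat\Delta_j(\cdot,\pphi)$ be the function $g\in\mathcal H$ of least norm such that
\[
\bigl|g(r)-\log(\widehat F_{j-1}/\widehat F_j)(r,\pphi)\bigr|\le N^3\,n_j(r,\pphi)^{-1/2}\quad\text{at every active }r .
\]
\end{enumerate}
\noindent\textbf{II) Generation Step:}
\begin{enumerate}
\item[(i)] Set $\widehat V=\sum_{j=0}^J\widehat\Delta_j$. For $\pphi\notin\mathcal A$, use a nearest point of $\mathcal A$.
\item[(ii)] Set $\fgen(r\pphi)=0$ for $r>\sqrt T$. For $t\le r\le\sqrt T$, set
\[
-\log\fgen(r\pphi)=\max\Bigl\{\widehat V(r,\pphi),\ \tfrac12\max_{t\le s\le r}\widehat V(s,\pphi)-\log N\Bigr\}.
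\]
\end{enumerate}
\noindent\textbf{Output:} For $\RR\subset\{\|\zz\|\ge t\}$, a draw from the density proportional to $\fgen\mathbf 1_\RR$.
\end{algorithm}

The problem in Step I(ii) is always feasible. Its solution is a real combination of the functions $S(\cdot,r)$ with $r$ active, so it is a convex quadratic program in $(\log n)^{O(1)}$ variables. The maximum in Step II(ii) is a safeguard. It stops the fitted density from rising again at radii where continuation carries no information.

\begin{theorem}\label{thm:density}
There is a constant $C$ with the following property. Fix $\varepsilon\in(0,1]$ and put $\eta_n(x)=N^Cn^{-E_\sigma((1+\varepsilon)x)}$. For all large $n$ and every $f\in\mathcal F_M$, with probability at least $1-1/n$,
\[
|\widehat V(r,\pphi)-V(r,\pphi)|\le\eta_n\bigl(V(r,\pphi)_+/N\bigr)\qquad\text{for all }t\le r\le\sqrt T,\ \pphi\in\Sph .
\]
\end{theorem}

Because this bound is pointwise, it transfers to events of any shape. These may include events chosen after seeing the data.

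\begin{corollary}\label{cor:all}
Fix $\kappa,\varepsilon>0$. For all large $n$ and every $f\in\mathcal F_M$, with probability at least $1-1/n$,
\[
\err(\RR)\le n^{-E_\sigma(\kappa)+\varepsilon}\qquad\text{for all Borel }\RR\subset\{\|\zz\|\ge t\}\text{ with }P(\RR)\ge n^{-\kappa}.
\]
\end{corollary}

\section{Limits of Extrapolation}\label{sec:lower}

The exponent in Corollary~\ref{cor:all} cannot be improved, even for a single loss and near a single density. Fix $1\le M_*<M$ and $f_*\in\mathcal F_{M_*}$, with law $P_*$. Put
\[
\mathcal N(f_*)=\{f\in\mathcal F_M:\ f_*/2\le f\le2f_*\}.
\]
All members of this neighborhood have the same $\Lambda^\star$. Infima below are over all estimators based on $\XX_1,\dots,\XX_n$.

\begin{theorem}\label{thm:minimax}
Let Assumption~\ref{as:L} hold, let $\kappa>0$, and let $u_n\to\infty$ satisfy $P_*(\RR_{u_n})=n^{-\kappa+o(1)}$. Then
\[
\inf_{\widehat Q}\ \sup_{f\in\mathcal N(f_*)}\mathbb E_f\,\TV\bigl(\widehat Q,\ P_f(\cdot\mid\RR_{u_n})\bigr)=n^{-E_\sigma(\kappa)+o(1)},
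\]
and Algorithm~\ref{alg} attains this rate.
\end{theorem}

The lower bound applies to every generative model, including one that is given $\gamma$ and $\Lambda^\star$. It also explains the transition at $\kappa_c$. The hardest angular scale $h$ is given by $nh^{2\beta+d-1}=n^{b^*}$, with $b^*$ as in Lemma~\ref{lem:exp}. For $\kappa<\kappa_c$ this scale is a negative power of $n$. For $\kappa\ge\kappa_c$ we have $b^*=1$, and the coarsest layers dominate the error. Only the exponent is then dimension-free, since the factor $n^{o(1)}$ may depend on $d$.

As $\theta\downarrow0$, the exponent $E_\sigma(\kappa)$ tends to $\sigma(1-\kappa)_+$. Hence Assumption~\ref{as:W} alone admits no uniform polynomial rate at any $\kappa\ge1$.

\noindent\textbf{Rare-event probabilities:} The probability of $\RR_u$ averages over directions. If the loss is exactly homogeneous, the fine layers are not needed to estimate it.

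\begin{theorem}\label{thm:prob}
In the setting of Theorem~\ref{thm:minimax}, suppose that $L$ is Lipschitz and positively homogeneous of degree one, and that $\kappa>q$. Then
\[
\inf_{\widehat p}\ \sup_{f\in\mathcal N(f_*)}\mathbb E_f\min\Bigl\{1,\Bigl|\frac{\widehat p}{P_f(\RR_{u_n})}-1\Bigr|\Bigr\}=n^{-E_{1/2}(\kappa)+o(1)} .
\]
The rate is attained by an estimator that does not use $f_*$.
\end{theorem}

This covers linear portfolio losses, their maxima and minima, and norms. For such losses, generating from the stress law has a strictly smaller exponent than estimating its probability when $q<\kappa<\kappa_c$. The two exponents agree when $\kappa\ge\kappa_c$.

\noindent\textbf{The extrapolation horizon:} We now let $\kappa$ grow with $n$. Put
\[
H_n=\frac{(\log n)^{1+\lambda}}{(\log\log n)^{\lambda}} .
\]

\begin{theorem}\label{thm:horizon}
There are constants $0<c_1<c_2<\infty$ such that the following hold.
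\begin{enumerate}
\item[(i)] For all large $n$ and every $f\in\mathcal F_M$, with probability at least $1-1/n$, Algorithm~\ref{alg} has $\err(\RR)\le1/\log n$ for all Borel $\RR\subset\{\|\zz\|\ge t\}$ with $P(\RR)\ge e^{-c_1H_n}$.
\item[(ii)] Let $0<p_n\le e^{-c_2H_n}$. There are events $\RR^{(n)}\subset\{\|\zz\|\ge t\}$ with $P_*(\RR^{(n)})=p_n$ for large $n$, such that both minimax risks in Theorems~\ref{thm:minimax} and~\ref{thm:prob}, with $\RR^{(n)}$ in place of $\RR_{u_n}$, stay bounded away from zero.
\end{enumerate}
\end{theorem}

\section{Numerical Illustration}\label{sec:num}

Take $\gamma=2$ and $\theta=\pi/2$, as for Gaussian laws. Then $\lambda=2$, $q=1/2$ and $y(s)=1-\cos2\pi s$. For $\kappa\ge1/2$,
\[
E_\sigma(\kappa)=(1-\kappa)s_*+\frac{\kappa\sin2\pi s_*}{2\pi},\qquad s_*=\min\Bigl\{\sigma,\ \frac{\arccos(1-1/\kappa)}{2\pi}\Bigr\}.
\]
For example, if $\beta\ge(d-1)/2$, then a stress law of probability $1/n$ has minimax error $n^{-1/(2\pi)+o(1)}$. Table~\ref{tab:exp} lists further values. They are evaluations of the formula, not simulation results.

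\begin{table}[ht]
\centering\small
\caption{Minimax exponents for $\lambda=2$ and $\beta=2$.}\label{tab:exp}
\begin{tabular}{lccccc}
\toprule
&$\kappa_c$&$\kappa=1$&$\kappa=2$&$\kappa=4$&$\kappa=8$\\
\midrule
Stress law, $d=2$&0.55&0.159&0.109&0.076&0.053\\
Stress law, $d=10$&2.32&0.131&0.108&0.076&0.053\\
Stress law, $d=20$&6.87&0.083&0.078&0.070&0.053\\
Probability (Theorem~\ref{thm:prob}), any $d$&&0.159&0.109&0.076&0.053\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

For Weibull-type tails with a radially holomorphic, angularly H\"older log-density, stress laws can be learned at a polynomial rate at every polynomial level of rarity. We have found the optimal exponent, the level beyond which it is free of the dimension, and the order of the horizon at which uniform learning ends. The results are asymptotic. The logarithmic factors in Algorithm~\ref{alg} were chosen to simplify the proofs and are too large for practical use. We have not treated adaptation to $\theta$, or tails that are only approximately holomorphic.

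\appendix
\section{Proofs}\label{sec:proofs}

Constants may depend on $\mathcal E$, the parameters of the class, $a$ and $K$. In the upper bounds they do not depend on $f$, $j$, $r$ or $\pphi$. We write $X\lesssim Y$ if $X\le N^CY$ for all large $n$. We write $X\asymp Y$ if $X/Y$ lies between two positive constants.

We use two elementary facts. First, integrating Assumption~\ref{as:W} along rays gives
\begin{equation}\label{eq:tail}
P(\Lambda^\star(\XX)\ge x)=e^{-x(1+o(1))}\quad(x\to\infty),\qquad P(\|\XX\|>r)\le e^{-r^\gamma/(2M)}\quad(r\text{ large}),
\end{equation}
uniformly over $\mathcal F_M$. Second, for $\pphi\in\Sph$ and $h\le1$, the cap $\{\ppsi\in\Sph:\|\ppsi-\pphi\|\le h\}$ has measure $\asymp h^{d-1}$. For the lower bound, note that $\pphi+\{\xx\in\mathcal E:\|\xx\|\le h/2\}$ has volume $\asymp h^d$, lies in a shell of thickness $h$, and projects radially into the cap.

\medskip
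\noindent\textbf{Proof of Lemma~\ref{lem:ldp}:} Continuous convergence implies that $L^\star$ is continuous and positively homogeneous, and that the convergence is locally uniform. Hence $I$ is positive and is attained at some $\zz^\star$. If $\zz_u\in\RR_u$, then every finite limit point of $\zz_u/u$ lies in $\{L^\star\ge1\}$. Since $\Lambda^\star$ is coercive, $\inf_{\RR_u}\Lambda^\star\ge(I-o(1))u^\gamma$. By \eqref{eq:tail}, $-\log P(\RR_u)\ge(I-o(1))u^\gamma$ as well.

Conversely, fix $\varepsilon>0$. Let $B$ be the intersection of $\mathcal E$ with a ball around $(1+\varepsilon)\zz^\star$, so small that $L^\star\ge1+\varepsilon/2$ and $\Lambda^\star\le(1+2\varepsilon)^\gamma I$ on $B$. Then $B$ has positive volume, and $uB\subset\RR_u$ for large $u$. Apply Assumption~\ref{as:W} on $uB$ and let $\varepsilon\downarrow0$ to obtain both reverse inequalities.\qed

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:exp}:} On $[0,1/2]$, the function $y$ increases strictly from $0$ to $1/q$, and $\int_0^{1/2}y=1/2$. This gives (i).

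For (ii),
\[
\sigma(1-b)+\Psi(b,\kappa)\ge\int_0^\sigma\bigl[1-b+(b-\kappa y(s))_+\bigr]ds\ge\int_0^\sigma(1-\kappa y(s))_+\,ds .
\]
At $b=b^*$ the first inequality is an equality, because $\kappa y(s)\ge b^*$ for $s\ge\sigma$. So is the second, because either $b^*=1$ or $\kappa y(s)\le b^*$ on $[0,\sigma]$. Since $\sigma<1/2$, we have $qb^*\le\kappa\sin^\lambda(\pi\sigma)<\kappa$ for $\kappa>0$.

For (iii), the integrand in \eqref{eq:E} is at least $1/2$ when $\pi s\le(q/(2\kappa))^{1/\lambda}$. This gives positivity and the lower bound. The integrand vanishes on $(\sigma,1/2]$ exactly when $\kappa y(\sigma)\ge1$. The remaining claims follow as in (i).\qed

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:cont}:}

\noindent\textbf{i) Upper bound.} The claim is trivial for $b\le0$, so let $b>0$. For $\rho>0$, put
\[
\Omega_\rho(w)=\frac2\pi\operatorname{Re}\arcsin(\rho/w).
\]
This function is harmonic on $\mathbb H\setminus(0,\rho]$ and takes values in $[0,1]$. It extends continuously with value $1$ on $(0,\rho]$, and with value $0$ at infinity and at the nonzero points of the imaginary axis. For real $w>0$,
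\[
\Omega_\rho(w)=2\int_0^{1/2}\mathbf 1\{w\sin\pi s\le\rho\}\,ds .
\]
Let $\rho(v)=(qv/c)^{1/\lambda}$, and define
\[
U(w)=\frac12\int_0^b\Omega_{\rho(v)}(w)\,dv .
\]
The inequality $w\sin\pi s\le\rho(v)$ is equivalent to $cw^\lambda y(s)\le v$. Fubini's theorem therefore gives $U(w)=\Psi(b,cw^\lambda)$ for $w>0$. By Lemma~\ref{lem:exp}(i), this equals $(b-cw^\lambda)/2$ on $(0,\rho(b)]$.

The function $\log|g|+U$ is subharmonic and bounded above on $\mathbb H\setminus(0,\rho(b)]$. Its upper limit is at most $0$ at every boundary point other than the origin. The extended maximum principle \citep[Theorem 3.6.9]{Ra} allows such a single exceptional point. Hence $\log|g|+U\le0$, which proves (i).

\smallskip
\noindent\textbf{ii) Extremal functions.} Take $c=1$. We first write $U$ as a Green potential. For $0\le x<1$,
\[
\int_0^{\pi/2}\log\frac{1+x\sin s}{1-x\sin s}\,\frac{ds}{\sin s}=\pi\arcsin x ,
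\]
since both sides vanish at $0$ and have derivative $\pi/\sqrt{1-x^2}$. Put $x=\rho/w$, continue analytically, and take real parts. This gives
\[
\Omega_\rho(w)=\frac2{\pi^2}\int_0^\rho\log\Bigl|\frac{w+x}{w-x}\Bigr|\,\frac{dx}{x\sqrt{1-x^2/\rho^2}}
\]
off the slit $(0,\rho]$. The identity extends to the slit by monotone convergence along vertical lines. Hence $U(e^\tau)=(\Gamma*p)(\tau)$ for $\tau\in\mathbb R$, where
\[
\Gamma(\tau)=\log\coth\frac{|\tau|}2,\qquad p(\tau)=\frac1{\pi^2}\int_0^b\frac{\mathbf 1\{\rho(v)>e^\tau\}}{\sqrt{1-e^{2\tau}/\rho(v)^2}}\,dv .
\]
The kernel $\Gamma$ is positive and integrable, and its superlevel sets are bounded intervals. The function $p$ is positive exactly on $(-\infty,\log\rho(b))$ and has infinite integral. It is also bounded. Indeed, with $v_0=e^{\lambda\tau}/q$, the integrand on $(v_0,b)$ is
\[
\bigl(1-(v_0/v)^{2/\lambda}\bigr)^{-1/2}\le C\sqrt{b/(v-v_0)} .
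\]

For $i\ge1$, define $\tau_i$ by $N\int_{\tau_i}^\infty p=i$. The number of points $\tau_i$ in a bounded interval differs by at most $1$ from the integral of $Np$ over that interval. Let $\Gamma_N=\min(\Gamma,\sqrt N)$. Integrating over its superlevel sets gives
\[
\Bigl|\sum_i\Gamma_N(\tau-\tau_i)-N(\Gamma_N*p)(\tau)\Bigr|\le\sqrt N .
\]
Also $0\le(\Gamma-\Gamma_N)*p\le\|p\|_\infty\|\Gamma-\Gamma_N\|_1\to0$. Therefore, uniformly in $\tau$,
\begin{equation}\label{eq:disc}
\sum_i\Gamma_N(\tau-\tau_i)=N\,U(e^\tau)+o(N).
\end{equation}
In particular $\sum_ie^{\tau_i}<\infty$, so the Blaschke product
\[
B_n(w)=\prod_{i\ge1}\frac{w-e^{\tau_i}}{w+e^{\tau_i}}
\]
converges on $\mathbb H$. It is positive on $(\rho(b),\infty)$, and $-\log|B_n(e^\tau)|=\sum_i\Gamma(\tau-\tau_i)$. Since $\Gamma\ge\Gamma_N$, \eqref{eq:disc} gives the uniform upper bound. On a compact subset of $(\rho(b),\infty)$ the truncation has no effect for large $n$, and \eqref{eq:disc} gives the asymptotic equality.\qed

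\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:layers}:} For $j\ge1$, polar coordinates give
\[
K_j(\pphi,\ppsi)=h_j^{-d}\int_0^\infty K\Bigl(\frac{s\ppsi-\pphi}{h_j}\Bigr)s^{d-1}ds .
\]
Each Voronoi cell contains a cap of radius $h_0/2$ and has diameter at most $2h_0$. Hence, for all $j\ge0$,
\begin{equation}\label{eq:K}
\int K_j(\pphi,\ppsi)\,d\ppsi=1,\qquad |K_j(\pphi,\ppsi)|\le Ch_j^{1-d}\,\mathbf 1\{\|\ppsi-\pphi\|\le2h_j\}.
\end{equation}
Let $z\in\Sigma$ with $|z|<2T$, and let $\|\ppsi-\pphi\|\le2\delta$. Since $a\beta_1>m$,
\begin{equation}\label{eq:osc}
|V(z,\ppsi)-V(z,\pphi)|\le CT^m\delta^{\beta_1}=o(1).
\end{equation}
Thus $F_je^V=1+o(1)$. The required branch is $V_j=V-\operatorname{Log}(F_je^V)$, and $V_j-V=o(1)$.

For $j\ge1$, consider the function $\xx\mapsto\exp\{V(z,\pphi)-V(z,\xx/\|\xx\|)\}$ on the convex set $\mathcal E\cap\{\|\xx-\pphi\|\le h_j\}$. It is bounded by \eqref{eq:osc}, and by the chain rule its $\beta$-H\"older norm is at most $CT^{m\lceil\beta\rceil}$. Taylor's theorem and the moment conditions on $K$ give $|F_je^V-1|\lesssim h_j^\beta$. Hence $|V_j-V|\lesssim h_j^\beta$.

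For $j=0$, both $|V_0-V|$ and $|V_0|$ are $\lesssim1\lesssim h_0^\beta$, because $h_0$ is a power of $N$. The bounds on the layers follow.\qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:density}:}

\noindent\textbf{Step 1: The true layers are feasible.} By \eqref{eq:osc} and Cauchy's estimate for $\partial_zV$, for $t\le r\le\sqrt T+1$,
\begin{equation}\label{eq:flat}
|V(z,\ppsi)-V(r,\pphi)|\le1\qquad\text{if }|z-r|\le4\delta\text{ and }\|\ppsi-\pphi\|\le2\delta .
\end{equation}
Fix $(j,r,\pphi)$, and write $f=f(r\pphi)$ and $\nu_j=\mathbb E\,n_j(r,\pphi)$. Then
\begin{equation}\label{eq:nu}
\nu_j\asymp n\,\delta\,h_j^{d-1}r^{d-1}f,\qquad F_j(r,\pphi)\asymp f .
\end{equation}
We have $\mathbb E\widehat F_j=\int\Pi(s)F_j(r+\delta s,\pphi)\,ds$. By \eqref{eq:K} and \eqref{eq:flat}, $|F_j|\le Cf$ on the disc $|z-r|\le4\delta$. On $[r-\delta,r+\delta]$, the function $F_j$ therefore differs from its Taylor polynomial of degree $k$ by at most $C4^{-k}f$. It follows that
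\[
|\mathbb E\widehat F_j-F_j|\le Ck^24^{-k}f\le f/n .
\]

The contribution of one observation to $\widehat F_j$ vanishes unless that observation is counted in $n_j$. By \eqref{eq:K} and \eqref{eq:nu}, it is at most $Ck^2f/\nu_j$ in absolute value. The number of triples $(j,r,\pphi)$ with $r\in\mathcal G$ and $\pphi\in\mathcal A$ is polynomial in $n$. By Bernstein's inequality and a union bound, with probability at least $1-1/n$, all these triples satisfy
\[
|n_j-\nu_j|\le\frac{\nu_j}2+CN,\qquad |\widehat F_j-\mathbb E\widehat F_j|\le Ck^2f\Bigl(\sqrt{\frac N{\nu_j}}+\frac N{\nu_j}\Bigr).
\]
We work on this event from now on.

If $n_j\ge N^6$, then $\nu_j\asymp n_j$ and $|\widehat F_j/F_j-1|\le CN^{5/2}n_j^{-1/2}=o(1)$. For $j\ge1$ the same bound holds for $\widehat F_{j-1}/F_{j-1}$, because $\nu_{j-1}\ge\nu_j$. So $r$ is active, and $\Delta_j$ satisfies the constraint at $r$ in Algorithm~\ref{alg}. If $n_j<N^6$, then $\nu_j\lesssim1$.

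\smallskip
\noindent\textbf{Step 2: The error on the grid.} Fix $\pphi\in\mathcal A$ and $j$. Define $b_j\le1$ by $n^{b_j}=nh_j^{2\beta+d-1}$, so that $h_j^\beta=n^{-\sigma(1-b_j)}$. Put
\[
G=h_j^{-\beta}(\widehat\Delta_j-\Delta_j)(\cdot,\pphi).
\]
By Step 1, minimality and Lemma~\ref{lem:layers}, $\|\widehat\Delta_j\|_{\mathcal H}\le\|\Delta_j\|_{\mathcal H}\lesssim h_j^\beta$. Hence $\|G\|_{\mathcal H}\lesssim1$. On $[t,\sqrt T+1]$ we have $S(r,r)\lesssim1$, so $|G(r)|\lesssim1$ there.

At an active node, the constraints give $h_j^\beta|G(r)|\lesssim\nu_j^{-1/2}$. The same bound holds at an inactive node, since $\nu_j\lesssim1$ there. By \eqref{eq:nu},
\begin{equation}\label{eq:grid}
|G(r)|\lesssim\exp\{-(b_jN-V(r,\pphi))/2\}\qquad(r\in\mathcal G).
\end{equation}
Let $O$ be the outer function with boundary modulus $\max(1,|G|)$, and put $g=G/O$. The canonical factorization in $H^2$ \citep[Chapter 2]{Du} gives
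\[
|O|\ge1,\qquad |g|\le1\quad\text{on }D,\qquad \|O\|_{\mathcal H}^2\le1+\|G\|_{\mathcal H}^2 .
\]
Thus $|g|\le|G|\lesssim|g|$ on $[t,\sqrt T+1]$.

\smallskip
\noindent\textbf{Step 3: From the grid to the interval.} Let $t\le r\le\sqrt T$ and $I_r=[r,r+\delta]$. For large $n$, the disc $|z-r|\le4\delta$ lies in $D$. So the Taylor polynomial $p$ of $g$ at $r$ of degree $k$ satisfies $|g-p|\le4^{-k}$ on $I_r$. Markov's inequality gives $\max_{I_r}|p'|\le2k^2\delta^{-1}\max_{I_r}|p|$. Every point of $I_r$ is within $\delta^2$ of $I_r\cap\mathcal G$, and $2k^2\delta\le1/2$. Hence $\max_{I_r}|p|\le2\max_{I_r\cap\mathcal G}|p|$, and
\[
|g(r)|\le2\max_{I_r\cap\mathcal G}|g|+3\cdot4^{-k}.
\]
The function $V$ is bounded below, and $4^{-k}\le1/n$. So \eqref{eq:flat} and \eqref{eq:grid} yield
\begin{equation}\label{eq:line}
|g(r)|\lesssim\exp\{-(b_jN-V(r,\pphi))/2\}\qquad(t\le r\le\sqrt T).
\end{equation}

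\smallskip
\noindent\textbf{Step 4: Continuation.} Put $v=w(z)-w(t)$, and regard $g$ as a function of $v\in\mathbb H$. Let $c=(1+\varepsilon/2)\Lambda^\star(\pphi)$. The number $w(t)$ is bounded in $n$, and $w(r)^\lambda=(1+o(1))(r-r_0)^\gamma$ uniformly on $[t,\sqrt T]$. For large $n$, Assumption~\ref{as:W} therefore gives
\begin{equation}\label{eq:compare}
V(r,\pphi)-C_\varepsilon\le c\,v^\lambda\le(1+\varepsilon)V(r,\pphi)_++C_\varepsilon\qquad(t\le r\le\sqrt T).
\end{equation}
We take $n$ so large that $e^{C_\varepsilon}\le N$. The powers of $N$ below then do not depend on $\varepsilon$.

The range $0<cv^\lambda\le qb_jN$ corresponds to radii $t<r\le CN^{1/\gamma}\le\sqrt T$. By \eqref{eq:line} and the first inequality in \eqref{eq:compare}, the function $N^{-C}g$ satisfies the hypothesis of Proposition~\ref{prop:cont}(i) with $b=b_jN$. Apply that proposition, the second inequality in \eqref{eq:compare}, and Lemma~\ref{lem:exp}(i). With $x=V(r,\pphi)_+/N$, we obtain
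\begin{equation}\label{eq:layer}
|\widehat\Delta_j-\Delta_j|(r,\pphi)\lesssim n^{-\sigma(1-b_j)-\Psi(b_j,(1+\varepsilon)x)}\qquad(t\le r\le\sqrt T).
\end{equation}
By Lemma~\ref{lem:exp}(ii), the right side is at most $n^{-E_\sigma((1+\varepsilon)x)}$.

Now sum over the $J+1\lesssim1$ layers. The remainder satisfies $|V-V_J|\lesssim n^{-\beta}$. Replacing a direction by a nearest point of $\mathcal A$ changes $V$ by $\lesssim n^{-\beta_1}$. Since $E_\sigma\le\sigma\le\beta_1$ and $E_\sigma$ is Lipschitz, both terms are absorbed in the bound.\qed

\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:all}:} We prove a slightly stronger statement. Let $0<\kappa\le N^\lambda$, possibly depending on $n$, and suppose that $\eta_n(2\kappa+2)\le1$. Then, on the event in Theorem~\ref{thm:density},
\begin{equation}\label{eq:transfer}
\err(\RR)\lesssim\eta_n(\kappa)\qquad\text{for all }\RR\subset\{\|\zz\|\ge t\}\text{ with }P(\RR)\ge n^{-\kappa}.
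\end{equation}
For fixed $\kappa$ the hypothesis holds for large $n$, because $E_\sigma>0$. The corollary then follows by taking $\varepsilon$ small in Theorem~\ref{thm:density}.

Assumption~\ref{as:W} gives
\begin{equation}\label{eq:mono}
V(s,\pphi)\le2V(r,\pphi)+C\qquad(t\le s\le r).
\end{equation}
Let $r^*(\pphi)$ be the first radius above $t$ at which $V=2(\kappa+1)N$. Since $a\gamma/2>1+\gamma\ge1+\lambda$, we have $r^*\le\sqrt T$. For the same reason, \eqref{eq:tail} gives $P(\|\XX\|>\sqrt T)\le n^{-\kappa-1}$.

On $[t,r^*]$ we have $|\widehat V-V|\le1$. By \eqref{eq:mono}, the maximum in Step II(ii) equals $\widehat V$ there. Hence $|\fgen-f|\le2\eta_n(x)f$, where $x=V_+/N$. If $x\le\kappa$, this is at most $2\eta_n(\kappa)f$. If $x>\kappa$, it is at most $2\eta_n(\kappa)n^{-\kappa}$, because $f=n^{-x}$ and $x\mapsto E_\sigma((1+\varepsilon)x)$ is $1$-Lipschitz.

On $(r^*,\sqrt T]$ we have $f\lesssim n^{-\kappa-1}$ by \eqref{eq:mono}. We also have $\fgen\lesssim n^{-\kappa-1}$, by taking $s=r^*$ in Step II(ii).

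The ball of radius $\sqrt T$ has volume $\lesssim1$, and $1/n\le\eta_n(\kappa)$. Adding the contributions gives
\[
\int_\RR|\fgen-f|\lesssim\eta_n(\kappa)\bigl(P(\RR)+n^{-\kappa}\bigr),
\]
which proves \eqref{eq:transfer}.\qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:minimax}:} Write $\RR=\RR_{u_n}$. By Lemma~\ref{lem:ldp},
\begin{equation}\label{eq:deep}
\Lambda^\star\ge(\kappa-o(1))N\qquad\text{on }\RR .
\end{equation}

\noindent\textbf{Upper bound.} By \eqref{eq:deep}, $\RR\subset\{\|\zz\|\ge t\}$ for large $n$. Also $P_f(\RR)=n^{-\kappa+o(1)}$ uniformly over $\mathcal N(f_*)$. Corollary~\ref{cor:all} and the continuity of $E_\sigma$ give the bound. The exceptional event contributes at most $1/n$.

\smallskip
\noindent\textbf{Lower bound.} Fix $\varepsilon>0$ and $b\in(0,1)$ with $qb<\kappa$. Define $h$ by $nh^{2\beta+d-1}=n^b$, so that $h^\beta=n^{-\sigma(1-b)}$.

\smallskip
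\noindent\emph{Choice of caps.} Let $Q_*=P_*(\cdot\mid\RR)$. By \eqref{eq:deep}, its density is at most $n^{o(1)}$. By \eqref{eq:tail} and \eqref{eq:deep}, there is a set $\RR'\subset\RR$ with $Q_*(\RR')\ge1/2$ on which $\Lambda^\star/N\to\kappa$ uniformly.

Cover $\Sph$ by the $O(h^{1-d})$ caps of radius $h$ centered at a maximal $h$-separated set. Define the weight of a cap as the $Q_*$-mass of the points of $\RR'$ whose direction lies in it. The weights sum to at least $1/2$, and each is at most $n^{o(1)}h^{d-1}$. For a small constant $c>0$, the caps of weight below $ch^{d-1}$ have total weight at most $1/4$. Hence at least $n^{-o(1)}h^{1-d}$ caps have weight at least $ch^{d-1}$. Among these we can select $2\ell$ caps whose centers $\pphi_1,\dots,\pphi_{2\ell}$ are $5h$-separated, with
\[
\ell\ge n^{-o(1)}h^{1-d}\longrightarrow\infty .
\]

\smallskip
\noindent\emph{Perturbations.} Let $\chi:\mathbb R^d\to[0,1]$ be smooth, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. Take $B_n$ from Proposition~\ref{prop:cont}(ii). For $i\le\ell$ and $z\in\Sigma$, put
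\[
w_i(z)=\Bigl(\frac{\Lambda^\star(\pphi_i)}N\Bigr)^{1/\lambda}(z-r_0)^{\pi/(2\theta)},\qquad
g_i(z,\pphi)=n^{-\varepsilon}h^\beta\,\chi\Bigl(\frac{\pphi-\pphi_i}h\Bigr)B_n(w_i(z)).
\]
We view $g_i$ as a function on $\mathcal E$ that vanishes for $r\le r_0$. For $\alpha\in\{0,1\}^\ell$, define
\[
f_\alpha=Z_\alpha^{-1}f_*\exp\Bigl(\sum_{i\le\ell}\alpha_ig_i\Bigr),
\]
where $Z_\alpha$ is the normalizing constant. Let $P_\alpha$ be the corresponding law. The $g_i$ have disjoint angular supports and $|B_n|\le1$. Therefore $\|\sum_i\alpha_ig_i(z,\cdot)\|_\beta\le Cn^{-\varepsilon}$ on $\Sigma$, and $\log Z_\alpha=o(1)$. Since $M_*<M$, all $f_\alpha$ belong to $\mathcal N(f_*)$ for large $n$.

\smallskip
\noindent\emph{Information.} By Assumption~\ref{as:W} and the uniform continuity of $\Lambda^\star$ on $\Sph$,
\[
f_*(r\pphi)=n^{-w_i(r)^\lambda+o(1)}\qquad\text{for }\|\pphi-\pphi_i\|\le2h,\quad r_0<r\le(2MN)^{1/\gamma}.
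\]
Proposition~\ref{prop:cont}(ii) and Lemma~\ref{lem:exp}(i) give $B_n(w)^2\le n^{-b+w^\lambda+o(1)}$. On each ray, the larger radii carry mass at most $1/n$. Hence
\begin{equation}\label{eq:info}
n\int g_i^2f_*\le n\cdot n^{-2\varepsilon}h^{2\beta+d-1}n^{-b+o(1)}=n^{-2\varepsilon+o(1)}.
\end{equation}
Bounding the Kullback--Leibler divergence by the chi-square divergence, we get
\[
\mathrm{KL}(P_\alpha^{\otimes n},P_*^{\otimes n})\le Cn\sum_i\alpha_i\int g_i^2f_*=o(\ell)\qquad\text{uniformly in }\alpha .
\]

\smallskip
\noindent\emph{Separation.} On the part of $\RR'$ above the $i$th cap, $w_i^\lambda\to\kappa>qb$. Proposition~\ref{prop:cont}(ii) gives, on this set and uniformly in $i\le\ell$,
\begin{equation}\label{eq:size}
g_i\ge s_n,\qquad s_n=n^{-\varepsilon-\sigma(1-b)-\Psi(b,\kappa)-o(1)}.
\end{equation}
Let $Q_\alpha=P_\alpha(\cdot\mid\RR)$, and suppose that $\alpha$ and $\alpha'$ differ in at least $\ell/8$ places. The densities $dQ_\alpha/dQ_*$ tend to $1$ uniformly. Moreover, $\log(dQ_\alpha/dQ_{\alpha'})=\sum_i(\alpha_i-\alpha_i')g_i-\mu$ for some constant $\mu$. Thus
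\[
\TV(Q_\alpha,Q_{\alpha'})\ge\frac14\int\Bigl|\sum_i(\alpha_i-\alpha'_i)g_i-\mu\Bigr|\,dQ_* .
\]
If $|\mu|\ge s_n/2$, the integrand is at least $s_n/2$ above the $\ell$ unperturbed caps. Otherwise, it is at least $s_n/2$ on the part of $\RR'$ above each cap with $\alpha_i\ne\alpha'_i$. In both cases,
\[
\TV(Q_\alpha,Q_{\alpha'})\ge c's_n\,\ell h^{d-1}\ge s_nn^{-o(1)}.
\]

By the Varshamov--Gilbert bound, there are at least $2^{\ell/8}$ vectors $\alpha$ that differ pairwise in at least $\ell/8$ places. Their divergences from $P_*^{\otimes n}$ are $o(\ell)$. By Fano's inequality, every test among them has maximal error probability tending to one \citep[Chapter 2]{Ts}. The minimax risk is therefore at least $s_nn^{-o(1)}$. Let $\varepsilon\downarrow0$ and $b\uparrow b^*$, and apply Lemma~\ref{lem:exp}(ii).\qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:prob}:}

\noindent\textbf{Upper bound.} We first make the loss the radius. The constant $I$ in Lemma~\ref{lem:ldp} is at most $M(\max_\Sph L)^{-\gamma}$, so $u_n^\gamma\ge cN$. By \eqref{eq:tail}, there is $c_0>0$, not depending on $f_*$, such that $P(c_0\|\XX\|>u_n)\le n^{-\kappa-2}$. Put
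\[
l(\pphi)=\max\{L(\pphi),c_0\},\qquad \widetilde\XX=l(\XX/\|\XX\|)\,\XX .
\]
Then $P(\|\widetilde\XX\|>u_n)=(1+O(1/n))P(\RR_{u_n})$. The negative log-density of $\widetilde\XX$ is
\[
\widetilde V(z,\pphi)=V(z/l(\pphi),\pphi)+d\log l(\pphi).
\]
Let $z$ lie in the sector of half-angle $\theta$ with vertex $(r_0+1)\max(1,\max l)$. Then $z/l(\pphi)$ lies in the convex set $1+\Sigma$, where $|\partial_zV|\le C|z|^m$ by Cauchy's estimate. Since $l$ is Lipschitz, $\|\widetilde V(z,\cdot)\|_{\beta_1}\le C|z|^{m+1}$. Assumption~\ref{as:W} holds for $\widetilde V$ with limit $\Lambda^\star/l^\gamma$. So the transformed densities lie in a class of the same form, with the same $\gamma$ and $\theta$. It suffices to estimate $P(\|\XX\|>u_n)$ in such a class.

Run Algorithm~\ref{alg} with only the layer $j=0$, and with $\mathcal A$ equal to the set of centers of the Voronoi cells. Its target is $\bar f(r\pphi)=F_0(r,\pphi)$, which is constant in $\pphi$ on each cell. Averaging over cells preserves the radial law, so
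\[
\int_{\|\zz\|>u}\bar f=P(\|\XX\|>u)\qquad(u\ge t).
\]
Since $1-b_0=O(\log N/N)$ and $V_0=V+o(1)$, inequality \eqref{eq:layer} gives
\[
|\widehat\Delta_0-V_0|\lesssim n^{-E_{1/2}((1+\varepsilon)(V_0)_+/N)}\qquad\text{on }[t,\sqrt T]\times\Sph .
\]
The proof of \eqref{eq:transfer} now applies with $(\bar f,V_0,E_{1/2})$ in place of $(f,V,E_\sigma)$. Hence $\widehat p=\int_{\|\zz\|>u_n}\fgen$ has relative error at most $n^{-E_{1/2}(\kappa)+o(1)}$, with probability at least $1-1/n$.

\smallskip
\noindent\textbf{Lower bound.} Since $\kappa>q$, the construction in the proof of Theorem~\ref{thm:minimax} is available for every $b\in(0,1)$. Use a single perturbation, $f_1=f_*e^{g_1}/Z$, with law $P_1$. By \eqref{eq:info}, $\mathrm{KL}(P_1^{\otimes n},P_*^{\otimes n})\to0$. By \eqref{eq:info} and the Cauchy--Schwarz inequality, $Z=1+o(n^{-1/2})$. By \eqref{eq:deep} and the positivity in Proposition~\ref{prop:cont}(ii), $g_1\ge0$ on $\RR$. So \eqref{eq:size} gives
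\[
\frac{P_1(\RR)}{P_*(\RR)}\ge\frac{1+ch^{d-1}s_n}{Z},\qquad h^{d-1}s_n=n^{-\varepsilon-(1-\sigma)(1-b)-\Psi(b,\kappa)-o(1)}.
\]
As $\varepsilon\downarrow0$ and $b\uparrow1$, the quantity $\varepsilon+(1-\sigma)(1-b)+\Psi(b,\kappa)$ tends to $E_{1/2}(\kappa)<1/2$. For such parameters, $Z-1$ is negligible compared with $h^{d-1}s_n$. The two sample laws are asymptotically indistinguishable. Hence, under one of them, any estimator has relative error at least $c'h^{d-1}s_n$ with probability at least $1/2-o(1)$.\qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:horizon}:}

\noindent\textbf{i) Below the horizon.} Take $\varepsilon=1$ in Theorem~\ref{thm:density}, and put $\kappa=c_1(N/\log N)^\lambda$. By Lemma~\ref{lem:exp}(iii),
\[
N\,E_\sigma(4\kappa+4)\ge c\,c_1^{-1/\lambda}\log N
\]
for large $n$, where $c$ does not depend on $c_1$. By choosing $c_1$ small, we can make $\eta_n(\kappa)\le\eta_n(2\kappa+2)$ smaller than any prescribed negative power of $N$. Now apply \eqref{eq:transfer}.

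\smallskip
\noindent\textbf{ii) Above the horizon.} We construct a holomorphic function that rises from nearly $0$ to at least $1/2$ beyond the data. Let $\varrho^\gamma=C_1H_n$, where $C_1\ge1$ is chosen below, and let $\ell=\lfloor m\log_8\varrho\rfloor$. For $z\in\Sigma$, put
\[
v=\Bigl(\frac{z-r_0}{\varrho}\Bigr)^{\pi/(2\theta)},\qquad s=\frac v{1+v}\,e^{-1/v},\qquad G(z)=\sum_{i=\ell}^{2\ell}\binom{2\ell}{i}s^i(1-s)^{2\ell-i}.
\]
Since $v\in\mathbb H$, we have $|s|\le\min(1,|v|)\le\min(1,|z|/\varrho)$ and $|1-s|\le2$. Once $\ell\ge m$, it follows that
\[
|G(z)|\le8^\ell|s|^\ell\le|z|^m\qquad(z\in\Sigma).
\]
For real $r>r_0$, the value $G(r)$ is a binomial tail probability, so $0\le G(r)\le1$. If $r\ge5\varrho$, then $v\ge4$ and $s\ge1/2$, so $G(r)\ge1/2$.

If $r^\gamma\le6MN$, then $1/v\ge(C_1/(6M))^{1/\lambda}N/\log N$. Also $\ell\ge c\log N$, with $c$ independent of $C_1$. For large $C_1$ we obtain $G(r)\le(8e^{-1/v})^\ell\le n^{-3}$ on this range. By \eqref{eq:tail}, the larger radii have probability at most $n^{-3}$.

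Let $\chi:\Sph\to[0,1]$ be smooth, equal to $0$ on one fixed cap $\mathcal C_0$ and to $1$ on another. Set $G=0$ for $r\le r_0$, and define
\[
f_1(r\pphi)=Z^{-1}f_*(r\pphi)\,e^{\varepsilon G(r)\chi(\pphi)},
\]
with law $P_1$. For a small fixed $\varepsilon>0$ and large $n$, we have $f_1\in\mathcal N(f_*)$. Moreover $Z=1+O(n^{-3})$ and $\TV(P_1^{\otimes n},P_*^{\otimes n})=O(n^{-2})$.

Define $\rho_n(\pphi)$ and the events by
\[
\int_{\rho_n(\pphi)}^\infty f_*(r\pphi)\,r^{d-1}dr=\frac{p_n}{|\Sph|},\qquad \RR^{(n)}=\{r\pphi:r>\rho_n(\pphi)\}.
\]
Then $P_*(\RR^{(n)})=p_n$, and the direction is uniform under $Q_*=P_*(\cdot\mid\RR^{(n)})$. If $c_2$ is large, Assumption~\ref{as:W} gives $\rho_n\ge5\varrho$. Hence $\int e^{\varepsilon G\chi}\,dQ_*\ge1+c$ for a constant $c>0$. It follows that
\[
\frac{P_1(\RR^{(n)})}{P_*(\RR^{(n)})}\ge1+c-o(1),\qquad
P_1\Bigl(\frac{\XX}{\|\XX\|}\in\mathcal C_0\Bigm|\RR^{(n)}\Bigr)\le\frac1{1+c}\cdot\frac{|\mathcal C_0|}{|\Sph|}.
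\]
The two probabilities, and the two stress laws, thus remain separated while the sample laws become indistinguishable. Both minimax risks stay bounded away from zero.\qed

\end{document}
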